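# Risk correction can make kernel similar unlabeled training NP-hard on i.i.d. samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Similar unlabeled (SU) classification learns from unlabeled points and from pairs known to share a label. For the usual losses, its unbiased empirical risk is convex. Shi et al. (2021) correct this risk to keep it non-negative and seek a stationary point of the resulting kernel objective. We ask whether an efficient method can promise more.

For the Gaussian kernel, we prove that approximating the minimum within a fixed additive constant is NP-hard under randomized reductions, even when the data are i.i.d. samples from a nearly separable SU distribution. This holds for every consistent correction function and for a class of convex losses that includes the logistic and double hinge losses. The distribution is chosen in the worst case, its dimension is proportional to the sample size $n$, and unlabeled points outnumber pairs by a large constant factor. The regularization must satisfy $\lambda\le\lambda_0/n$. This order is sharp, because convex optimization attains vanishing error when $\lambda n\to\infty$.

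On worst-case data with the linear kernel and the modified Huber loss, even high-accuracy stationary points are CLS-hard to find. With the squared loss and the ReLU or absolute-value correction, global optimization takes polynomial time.

**Keywords** Weakly-supervised learning · SU classification · Kernel method · Hardness of approximation

## 1 Introduction

Labels are often the most expensive part of a classification problem, and weakly supervised learning replaces them with cheaper information. In similar unlabeled (SU) classification (Bao et al. 2018), the learner receives unlabeled points together with pairs of points from the same unknown class. These suffice for an unbiased estimate of the classification risk. For the logistic, double hinge and squared losses, the estimate is convex.

The estimate is a sum of two partial risks, and a flexible model can drive either one below zero. Lu et al. (2020) counter this overfitting by applying a non-negative correction function to each. Shi et al. (2021) combine the correction with kernels and propose a triply stochastic gradient method, TSGSU. Since the corrected objective is non-convex, they state a guarantee of stationarity, at the rate $O(1/\sqrt T)$ after $T$ iterations.

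There is good reason to hope for a global guarantee. The population objective is strongly convex, and the correction does not change it. The uncorrected empirical objective is also strongly convex. Moreover, a standard hardness reduction would place negative weights on chosen data points, whereas in an i.i.d. SU sample every weight has non-negative expectation.

We show that sampling noise alone is enough to create a hard problem. It produces many symmetric double wells in the objective, at random places. The geometry of the distribution couples these wells so that their best arrangement is a maximum cut. Table 1 summarizes the results.

**Table 1** Complexity of the corrected SU objective ($n$ is the sample size; the terms are defined in Sect. 3)

| Goal | Data and kernel | Loss | Complexity |
|---|---|---|---|
| Minimum, constant error | i.i.d., Gaussian, $\lambda\le\lambda_0/n$ | Any admissible | NP-hard (Theorem 1) |
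| Minimum, error $O((\lambda n)^{-1/2})$ | i.i.d., Gaussian, $\lambda n$ large | Any admissible | Convex problem (Proposition 1) |
| Stationarity, high accuracy | Worst case, linear | Modified Huber | CLS-hard (Theorem 2) |
| Both, high accuracy | Worst case, either kernel | Squared | Polynomial (Proposition 2) |

The last two rows use the ReLU or absolute-value correction.

**Contributions** This paper establishes two limits.

1. Unless NP ⊆ BPP, no polynomial-time method can upgrade stationarity to approximate global optimality, even on i.i.d. data. The hard distributions are high-dimensional and use a large fixed ratio of unlabeled points to pairs. We identify $1/n$ as the order of regularization at which this obstacle disappears.
2. For the modified Huber loss on worst-case data, the time to reach an $\varepsilon$-stationary point cannot be polynomial in the input size and $\log(1/\varepsilon)$, unless all of CLS is solvable in polynomial time.

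Section 2 discusses earlier work and Sect. 3 fixes notation. Section 4 constructs the hard distribution. Section 5 states the results, Sect. 6 proves them, and Sect. 7 concludes.

## 2 Related works

### 2.1 Risk correction and its optimization

Kiryo et al. (2017) introduced non-negative correction for positive-unlabeled learning, and Lu et al. (2020) extended it to two unlabeled datasets. Wang et al. (2026) review later uses and their statistical guarantees. Convexity of the uncorrected risk rests on a condition on the loss used by du Plessis et al. (2015) and Bao et al. (2018).

With these losses, ReLU-corrected positive-unlabeled learning remains convex. Its first partial risk $R_1$ is convex, so the corrected risk $\max\{R_1,R_1+R_2\}$ is a maximum of convex functions. In SU learning, both partial risks have signed weights.

TSGSU descends from the methods of Dai et al. (2014) and Geng et al. (2019). Stochastic prox-linear methods also find approximate stationary points of composite objectives of this form (Tran-Dinh et al. 2020; Zhang and Xiao 2022). Our proofs do not rely on these convergence analyses.

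### 2.2 Hardness of non-convex training

The closest hardness results concern signed sums of absolute values or ReLUs of linear forms. Deciding whether such a sum is everywhere non-negative is coNP-hard (Kulmburg and Althoff 2021; Froese et al. 2025). Those reductions choose the signs. Shalev-Shwartz et al. (2011) give cryptographic hardness for kernel learning from i.i.d. data, with a non-convex population risk. We know of no earlier hardness result for the corrected SU objective.

Replacing vertices by clouds so that hardness survives random deletion is a known device (Bennett et al. 2019). Theorem 2 builds on Fearnley et al. (2024). Proposition 1 is a standard uniform-convergence argument, and Proposition 2 is an application of Bienstock (2016).

## 3 Preliminaries

### 3.1 Similar unlabeled learning

Fix a rational class prior $\pi_+\in(1/2,1)$. Put $\pi_-=1-\pi_+$, $\gamma=\pi_+-\pi_-$ and $\pi_S=\pi_+^2+\pi_-^2$. Given class-conditional laws $p_+$ and $p_-$, an *i.i.d. SU sample* consists of independent draws of

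- $n_S$ pairs from $(\pi_+^2p_+\otimes p_++\pi_-^2p_-\otimes p_-)/\pi_S$;
- $n_U$ points from $\pi_+p_++\pi_-p_-$.

Let $P_S$ be the empirical distribution of the $2n_S$ paired points, and $P_U$ that of the unlabeled points. Define signed weights
$$a=\frac{\pi_SP_S-\pi_-P_U}{\gamma},\qquad b=\frac{\pi_+P_U-\pi_SP_S}{\gamma}.$$
Their total masses are $\pi_+$ and $\pi_-$, and their expectations are $\pi_+p_+$ and $\pi_-p_-$. For a margin loss $\varphi$, the partial risks are
$$R_1(f)=\sum_x a(x)\varphi(f(x)),\qquad R_2(f)=\sum_x b(x)\varphi(-f(x)).$$

A *consistent correction function* is a Lipschitz function $\delta\ge0$ with $\delta(r)=r$ for $r\ge0$. The objective of Shi et al. (2021, Eq. 9), over the reproducing kernel Hilbert space (RKHS) of a kernel $k$, is
$$J(f)=\frac\lambda2\|f\|^2+\delta(R_1(f))+\delta(R_2(f)).\tag{1}$$
We write $J_0$ for the same expression without $\delta$. Thus $J\ge J_0$ and $J(0)=J_0(0)=\varphi(0)$.

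### 3.2 Losses and stationary points

We call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it is convex and non-increasing, $\varphi(0)>0$, and $\varphi(z)-\varphi(-z)=-z$. Examples are the logistic loss $\log(1+e^{-z})$ and the double hinge loss $\max\{-z,(1-z)/2,0\}$. A third is the *modified Huber loss*, which equals $-z$ for $z\le-1$, $(1-z)^2/4$ on $[-1,1]$, and $0$ for $z\ge1$.

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. An admissible loss is 1-Lipschitz and satisfies
$$0\le\varphi(z)-z_-\le\varphi(0).\tag{2}$$
Since $a+b=P_U$, we have $R_1+R_2=\sum_xP_U(x)\varphi(f(x))+\sum_xb(x)f(x)$. Hence $J_0$ is strongly convex.

For stationarity we take $\varphi$ continuously differentiable and $\delta(r)=\max\{r,-\kappa r\}$, with $\kappa=0$ (ReLU) or $\kappa=1$ (absolute value). Then
$$\partial J(f)=\{\lambda f+\mu_1\nabla R_1(f)+\mu_2\nabla R_2(f):\ \mu_i\in\partial\delta(R_i(f))\}.$$
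A point is *$\varepsilon$-stationary* if it lies within distance $\varepsilon$ of a point with a subgradient of norm at most $\varepsilon$. This includes every point with $\|\nabla J\|\le\varepsilon$.

### 3.3 Results from complexity theory

Let $\operatorname{cut}(G)$ be the largest fraction of edges in a cut of $G$. The class CLS, which equals PPAD ∩ PLS, captures continuous local search.

**Fact 1** (Berman and Karpinski 1999). There is a $\Delta>0$ such that, given a 3-regular graph $G$ and a rational $c$, it is NP-hard to distinguish $\operatorname{cut}(G)\ge c$ from $\operatorname{cut}(G)\le c-\Delta$.

**Fact 2** (Fearnley et al. 2024, after affine rescaling). Let a symmetric matrix $Q$ and a vector $c$ have rational entries in $[-1,1]$, and let $\varepsilon'>0$ be given in binary. It is CLS-hard to find $y\in[-1,1]^N$ such that $-(Qy+c)$ is within $\varepsilon'$ of the normal cone of the box at $y$.

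**Fact 3** (Bienstock 2016). Consider a feasible rational problem with a quadratic objective and a fixed number of quadratic inequality constraints, one of them strictly convex. A point that violates each constraint by at most $\varepsilon$, and exceeds the optimal value by at most $\varepsilon$, can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

## 4 A hard distribution for similar-unlabeled learning

Fix an admissible loss and a rational $\zeta\in(0,1)$, and put $\mu=\pi_-/(2\pi_+)$. Every correction function satisfies
$$J(f)\ge\frac\lambda2\|f\|^2+R_1(f)+\mu R_2(f),\tag{3}$$
with equality when $R_1(f)\ge0$ and $R_2(f)=0$. We design a distribution for which (3) is nearly tight at the optimum. It has three heavy points and many light ones.

### 4.1 Heavy points

The heavy points are the origin and two orthonormal vectors $z_1,z_2$. Define distributions $\bar p_\pm$ on them by
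$$\bar p_-(0)=\bar p_-(z_1)=\bar p_+(z_2)=\frac\zeta4,\qquad \bar p_+(0)=\frac{\mu\pi_-\zeta}{4\pi_+}.$$
The remaining mass of $\bar p_+$ lies on $z_1$, and that of $\bar p_-$ on $z_2$.

For each heavy point $z$, let $\beta_z$ minimize
$$W_z(\beta)=\pi_+\bar p_+(z)\varphi(\beta)+\mu\pi_-\bar p_-(z)\varphi(-\beta).$$
By (2), $W_z(\beta)$ is at least a positive multiple of $|\beta|$, so a minimizer exists. The function $W_0$ is even and convex, so we take $\beta_0=0$. Therefore
$$c_1=\pi_+\sum_z\bar p_+(z)\varphi(\beta_z),\qquad c_2=\pi_-\sum_z\bar p_-(z)\varphi(-\beta_z)$$
are positive, and $\sum_z\min W_z=c_1+\mu c_2$.

### 4.2 One pair of light points

Light points come in antipodal pairs. The following model describes one pair on which the classifier takes large values proportional to $t$ and $-t$.

Let $1/\nu$ be an integer. Let $s,s'\sim\mathrm{Poisson}(\nu)$ and $u,u'\sim\mathrm{Poisson}(1)$ be independent. They represent the similar and unlabeled counts at the two points. Set
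$$A=\frac{\pi_Ss/\nu-\pi_-u}{\gamma},\qquad B=\frac{\pi_+u-\pi_Ss/\nu}{\gamma},$$
and define $A',B'$ in the same way from $s',u'$. Put
$$r_1(t)=At_-+A't_+,\qquad r_2(t)=Bt_++B't_-,\qquad \psi(t)=\frac{t^2}2+r_1(t)+\mu r_2(t).$$

Thus $\psi(t)=t^2/2-Pt_+-P't_-$, where $P=-(A'+\mu B)$ and $P'=-(A+\mu B')$. Every minimizer has absolute value $q=\max\{P,P',0\}$, and $\min\psi=-q^2/2$. If $P=P'>0$, there are two minimizers. This is the double well.

Let $\underline t\le\bar t$ be the smallest and largest minimizers. Define $V=\mathbb Eq^2$, $\Psi=\psi-\min\psi$, and
$$\chi_\sigma=\sup_t\left\{\operatorname{dist}(t,[\underline t,\bar t])^2-\Psi(t)/\sigma\right\}.$$

**Lemma 1** *The following statements hold.*

*(a) We have $\mathbb E\bar t=-\mathbb E\underline t=:m>0$ and $\mathbb Er_i(\bar t)=\mathbb Er_i(\underline t)=:\bar r_i$. Moreover, $\bar r_1+\mu\bar r_2=-V$.*

*(b) For every sufficiently small $\nu$, there is a $\tau>0$ with $c_1+\tau\bar r_1>0$ and $c_2+\tau\bar r_2=0$.*

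*(c) For all $t$, we have $t^2\le2q^2+4\Psi(t)$. For $0<\sigma\le1/4$, we have $0\le\chi_\sigma\le8q^2$. Finally, $\mathbb E\chi_\sigma\to0$ as $\sigma\to0$.*

### 4.3 Coupling the pairs

Fix $\nu$ and $\tau$ as in Lemma 1(b). Take a small $\eta>0$ with $\nu/\eta$ an integer, and put $\theta=\eta^2$ and $M=\eta^{-2}$.

Let $G$ be a 3-regular graph on $N$ vertices. Replace each vertex by a *cloud* of $M$ indices, giving $d=NM$ indices in all. Let $H_{jj'}$ be the number of edges between the vertices of $j$ and $j'$, divided by $3M$. The matrix $H$ is symmetric and non-negative with unit row sums, so $\|H\|\le1$.

The sample sizes are $n_U=2d/\theta$ and $n_S=\nu n_U/2$. Given $0<\lambda\le\eta^4/(4\tau n_U)$, choose a rational $h>0$ with
$$\left|\frac{\theta^2h^2}{4\tau\lambda d}-1\right|\le\eta^2.\tag{4}$$
Then $h\le\eta$.

Let $x_1,\dots,x_d$ be the columns of $h(I-\eta H)$. Place them in the first $d$ coordinates of $\mathbb R^{d+2}$, and let $z_1,z_2$ be the last two basis vectors. The class-conditional laws are
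$$p_\pm=(1-\theta)\bar p_\pm+\theta\operatorname{Unif}\{x_1,-x_1,\dots,x_d,-x_d\}.\tag{5}$$
If $\theta\le\zeta/2$, the linear classifier $\operatorname{sign}\langle z_1-z_2,x\rangle$ has error at most $\zeta$.

## 5 Complexity analysis

Lemma 2, Theorem 1 and Proposition 1 use the following assumptions.

**Assumption 1** (Loss and correction.) The loss is admissible and $\delta$ is a consistent correction function. Both can be evaluated to prescribed accuracy in polynomial time.

**Assumption 2** (Kernel and data.) The kernel is $k(x,x')=\exp(-\|x-x'\|^2/2)$, and the data form an i.i.d. SU sample.

Put $J^\circ=c_1+\mu c_2-\tau V/2$ and $\omega(\eta)=(\mathbb E\chi_{\sqrt\eta}+\sqrt\eta)^{1/2}$. By Lemma 1(c), $\omega(\eta)\to0$ as $\eta\to0$.

**Lemma 2** *There is a constant $C$, independent of $\eta$, $G$ and $\lambda$, with the following property. For every sufficiently small fixed $\eta$, a sample from (5) satisfies*
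$$\left|\min J-J^\circ-\tau m^2\eta\,(1-2\operatorname{cut}(G))\right|\le C\eta\,\omega(\eta)$$
*with probability tending to one as $N\to\infty$, uniformly over $G$ and the permitted $\lambda$.*

**Theorem 1** (Hardness on i.i.d. samples) *Under Assumptions 1 and 2, fix $\pi_+$, $\zeta$, and any sufficiently large integer value of $n_U/(2n_S)$. There are constants $\varepsilon_0,\lambda_0>0$ such that the following holds for every polynomial-time computable rational choice $0<\lambda(n_U)\le\lambda_0/n_U$.*

*Suppose a randomized polynomial-time algorithm estimates $\min J$ within $\varepsilon_0$, or returns a kernel expansion $f$ with $J(f)\le\min J+\varepsilon_0$. Suppose it succeeds with probability at least $2/3$, over the sample and its own randomness, for every finitely supported distribution in dimension at most $n_U$ that admits a linear classifier of error at most $\zeta$. Then* NP ⊆ BPP.

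**Remark 1** The algorithm may be given the distribution. The theorem covers the RKHS iterates analyzed by Shi et al. (2021), under any polynomial-time choice of step sizes, batches and random features. It concerns the training objective and does not bound the test error.

The restriction on $\lambda$ has the right order.

**Proposition 1** *Under Assumptions 1 and 2, let $n=\min\{n_S,n_U\}$ and let $\hat f$ minimize the convex objective $J_0$. There is a $C=C(\varphi,\delta,\pi_+)$ such that, for every distribution and every $\lambda\ge C^2/n$, with probability at least $0.99$,*
$$J(\hat f)\le\min J+\frac C{\sqrt{\lambda n}}.$$

We next turn to stationary points, now on arbitrary datasets.

**Theorem 2** (Hardness of stationarity) *Take the modified Huber loss, the ReLU or absolute-value correction, the linear kernel, and $\pi_+=0.9$. Given rational datasets, $\lambda$, and $\varepsilon$ in binary, finding an $\varepsilon$-stationary point of $J$ is CLS-hard. This holds even with $\lambda=\Theta(1/n_U)$.*

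**Proposition 2** *Take the squared loss $(1-z)^2/4$, the ReLU or absolute-value correction, and the Gaussian or linear kernel. For rational inputs, an $\varepsilon$-stationary $f$ with $J(f)\le\min J+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Remark 2** The losses in Theorem 2 and Proposition 2 agree on $[-1,1]$. The analysis of Shi et al. assumes a Lipschitz loss, as our lower bounds do. Their experiments use the squared loss with the absolute-value correction, which is tractable. We do not claim that the algorithm of Proposition 2 is practical.

## 6 Detailed proofs

### 6.1 Proof of Lemma 1

(a) Exchanging primed and unprimed counts preserves their law. It replaces $r_i(t)$ by $r_i(-t)$ and $\bar t$ by $-\underline t$. This gives the two equalities of expectations, and also $m=\mathbb E(\bar t-\underline t)/2$.

With positive probability, $u=u'=1$ and $s=s'=0$. On this event,
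$$P=P'=\frac{\pi_--\mu\pi_+}{\gamma}=\frac{\pi_-}{2\gamma}>0,$$
so $m>0$. At every minimizer $r_1+\mu r_2=-q^2$, which gives the last identity.

(b) We have $r_1(t)\ge-(\pi_-/\gamma)(u+u')|t|$ and $\mathbb E(u+u')^2=6$. By Cauchy–Schwarz, $\bar r_1\ge-(\pi_-/\gamma)\sqrt{6V}$.

The event $s=1$, $s'=u=u'=0$ has probability at least $e^{-4}\nu$. On it, $q\ge\mu\pi_S/(\gamma\nu)$. Hence $V\to\infty$ as $\nu\to0$.

For small $\nu$, part (a) now gives $\mu\bar r_2=-V-\bar r_1\le-V/2$. Put $\tau=-c_2/\bar r_2$. Then $0<\tau\le2\mu c_2/V$, and $c_1+\tau\bar r_1\ge c_1-O(V^{-1/2})>0$.

(c) Since $P,P'\le q$, we have $\Psi(t)\ge(|t|-q)^2/2$. This gives the bound on $t^2$. It also gives
$$\operatorname{dist}(t,[\underline t,\bar t])^2\le(|t|+q)^2\le4\Psi(t)+8q^2,$$
so $0\le\chi_\sigma\le8q^2$ for $\sigma\le1/4$.

Fix the counts. Outside $[\underline t,\bar t]$, the ratio $\Psi(t)/\operatorname{dist}(t,[\underline t,\bar t])^2$ is positive and continuous. It is at least $1/2$ near the endpoints and tends to $1/2$ at infinity. Its infimum is therefore positive, so $\chi_\sigma=0$ for small $\sigma$. Dominated convergence finishes the proof. □

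### 6.2 Proof of Lemma 2

Constants in $O(\cdot)$ depend only on $\varphi,\delta,\pi_+,\zeta,\nu$. We write $\operatorname{avg}$ for the average over $j\in\{1,\dots,d\}$. On $\mathbb R^N$ we use the root-mean-square norm $|\cdot|_N$.

If $t\in\mathbb R^d$ has cloud means $y\in\mathbb R^N$, then $t^\top Ht/d=\Phi(y)$, where $\Phi(y)$ is the average of $y_vy_{v'}$ over the edges of $G$. The normalized adjacency matrix has norm at most one, so
$$|\Phi(y)-\Phi(y')|\le|y-y'|_N\,|y+y'|_N.\tag{6}$$
Since $\Phi$ is multilinear, its minimum over $[-m,m]^N$ is
$$\Phi^*=m^2(1-2\operatorname{cut}(G)).$$

**Step 1: typical samples.** Apply the definitions of Sect. 4.2 to the actual counts at $x_j$ and $-x_j$, adding a subscript $j$. Then $a(x_j)=\theta A_j/(2d)$ and $a(-x_j)=\theta A'_j/(2d)$, and likewise for $b$.

Fix a maximum cut. Set $t_j^*=\bar t_j$ on one side and $t_j^*=\underline t_j$ on the other.

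The light part of (5) is the same for both classes. Hence the similar and unlabeled counts at the light points are independent multinomial counts, with means $\nu$ and $1$ per point. For any two clouds, these counts converge in distribution and in all moments to independent Poisson variables. Their law does not depend on $G$, on $\lambda$, or on which two clouds are chosen.

All our statistics are polynomially bounded in the counts. Chebyshev's inequality therefore shows that their averages over clouds converge in probability to their Poisson expectations. The ordinary law of large numbers applies at the heavy points. So, with probability tending to one:

1. $\operatorname{avg}r_{i,j}(t_j^*)=\bar r_i+O(\eta^2)$, $\operatorname{avg}q_j^2=V+O(\eta^2)$, and $\operatorname{avg}\chi_{\sqrt\eta,j}\le\omega(\eta)^2$.
2. The cloud means $\bar y,\underline y$ of $(\bar t_j),(\underline t_j)$ satisfy $|\bar y-m\mathbf1|_N+|\underline y+m\mathbf1|_N=O(\eta)$.
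3. Over the light points, $\sum(|a|+|b|)=O(\theta)$ and $\sum(a^2+b^2)=O(\theta^2/d)$.
4. At each heavy point, $a(z)=(1+O(\theta))\pi_+\bar p_+(z)$ and $b(z)=(1+O(\theta))\pi_-\bar p_-(z)$.

Property 2 uses that a cloud mean has variance at most $V/M=V\eta^2$ in the Poisson model. From now on we assume properties 1–4.

**Step 2: coordinates in the RKHS.** Write
$$k(x,x')=e^{-\|x\|^2/2}e^{-\|x'\|^2/2}\big(1+\langle x,x'\rangle+k_2(x,x')\big),$$
where $k_2(x,x')=\sum_{l\ge2}\langle x,x'\rangle^l/l!$. The RKHS correspondingly consists of the functions
$$f(x)=e^{-\|x\|^2/2}\big(\beta+\langle\tilde w,x\rangle+g(x)\big),\qquad \|f\|^2=\beta^2+\|\tilde w\|^2+\|g\|^2,$$
with $g$ in the RKHS of $k_2$. Note that $\beta=f(0)$.

Let $w$ be the first $d$ coordinates of $\tilde w$, and set
$$t_j=\frac\theta{2\tau}e^{-\|x_j\|^2/2}\langle w,x_j\rangle.$$
The map $w\mapsto t$ is a bijection. Let $y$ be the cloud means of $t$. We have $e^{-\|x_j\|^2/2}=1+O(\eta^2)$, and $(I-\eta H)^{-2}=I+2\eta H+O(\eta^2)$ in operator norm. With (4), these give
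$$\frac\lambda2\|w\|^2=\frac\tau2\operatorname{avg}t_j^2+\tau\eta\Phi(y)+O(\eta^2)\operatorname{avg}t_j^2.\tag{7}$$

On the light points, $|k_2(x,x')|\le\langle x,x'\rangle^2$. Each absolute row sum of the Gram matrix of $k_2$ is thus at most $2h^4\|I-\eta H\|^4=O(h^4)$. Consequently, $\sum_{x\text{ light}}g(x)^2=O(h^4)\|g\|^2$.

By (2) and Lipschitz continuity,
$$\big|\varphi(f(\pm x_j))-(\pm2\tau t_j/\theta)_-\big|\le\varphi(0)+|\beta|+|g(\pm x_j)|,$$
and similarly for $\varphi(-f(\pm x_j))$. Property 3 and Cauchy–Schwarz then bound the contribution of the light points to $R_i$:
$$\big|R_i^{\rm light}(f)-\tau\operatorname{avg}r_{i,j}(t_j)\big|\le O(\eta^2)(1+|\beta|)+O\!\left(\frac{\theta h^2}{\sqrt d}\right)\|g\|.\tag{8}$$

**Step 3: upper bound.** Take $\beta=0$, $g=0$ and $t=t^*$. Choose the last two coordinates of $\tilde w$ so that $f(z_i)=\beta_{z_i}$. They add $O(\lambda)=O(\eta^2)$ to the regularizer.

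By (8), properties 1 and 4, and Lemma 1(b),
$$R_1(f)=c_1+\tau\bar r_1+O(\eta^2),\qquad R_2(f)=O(\eta^2),$$
and the main term of $R_1$ is positive. Add $\mu(c_2+\tau\bar r_2)=0$ and apply Lemma 1(a) to obtain
$$\delta(R_1)+\delta(R_2)=c_1+\mu c_2-\tau V+O(\eta^2).$$
Property 2 and (6) give $\Phi(y)=\Phi^*+O(\eta)$. Using (7), we conclude that
$$\min J\le J^\circ+\tau\eta\Phi^*+O(\eta^2).\tag{9}$$

**Step 4: lower bound.** Let $f$ minimize $J$, and apply (3) and (8). The errors involving $g$ total at most
$$\frac\lambda2\|g\|^2+O\!\left(\frac{\theta^2h^4}{\lambda d}\right)=\frac\lambda2\|g\|^2+O(\eta^2),$$
by (4) and $h\le\eta$. The regularizer absorbs the first term.

By property 4, the heavy points contribute at least $(1-O(\eta^2))\sum_zW_z(f(z))$. Since $|\beta|=O(W_0(\beta))$, this bound retains its form after subtracting the error $O(\eta^2)|\beta|$. It is then at least $c_1+\mu c_2-O(\eta^2)$.

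Put $D=\operatorname{avg}\Psi_j(t_j)\ge0$. Lemma 1(c) gives $|\Phi(y)|\le\operatorname{avg}t_j^2=O(1+D)$. Combining these estimates with (7) yields
$$J(f)\ge J^\circ+\tau D+\tau\eta\Phi(y)-O(\eta^2)(1+D).\tag{10}$$

For small $\eta$, comparison with (9) forces $D=O(\eta)$. Hence
$$\operatorname{avg}\operatorname{dist}(t_j,[\underline t_j,\bar t_j])^2\le\operatorname{avg}\chi_{\sqrt\eta,j}+D/\sqrt\eta=O(\omega(\eta)^2).$$
By Jensen's inequality and property 2, $y$ is within distance $O(\omega(\eta))$ of $[-m,m]^N$ in $|\cdot|_N$. By (6), $\Phi(y)\ge\Phi^*-O(\omega(\eta))$. Substituting into (10) gives
$$\min J\ge J^\circ+\tau\eta\Phi^*-O(\eta\,\omega(\eta)).$$
Together with (9), this proves the lemma. □

### 6.3 Proof of Theorem 1

Set $\nu=2n_S/n_U$ and take $\Delta$ from Fact 1. Fix $\eta$ small enough that Lemma 2 applies, $\theta\le\zeta/2$, and $C\omega(\eta)\le\tau m^2\Delta/4$. Put
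$$\varepsilon_0=\tau m^2\eta\Delta/4,\qquad \lambda_0=\eta^4/(4\tau).$$
These constants do not depend on $G$. The reduction needs $\tau$, $m$ and $J^\circ$ only to a fixed precision, so rational approximations can be built into it.

Given $G$, construct (5), draw a sample and run the algorithm. This takes polynomial time, since $n_U=\Theta(N)$. If the algorithm returns a kernel expansion, evaluate $J$ on it to accuracy $\varepsilon_0$.

By Lemma 2, with probability at least $2/3-o(1)$ we obtain
$$J^\circ+\tau m^2\eta(1-2\operatorname{cut}(G))$$
within $3\varepsilon_0$. The two cases of Fact 1 are separated by $8\varepsilon_0$ in this quantity, so we can distinguish them. Independent repetition amplifies the success probability. □

### 6.4 Proof of Proposition 1

Let $\rho^2=2(\varphi(0)+1)/\lambda$ and
$$Z=\sup_{\|f\|\le\rho}\sum_{i=1}^2|R_i(f)-\mathbb ER_i(f)|.$$
The first members of the pairs, the second members, and the unlabeled points each form an i.i.d. sample. Apply symmetrization and the contraction inequality to each, using the 1-Lipschitz function $\varphi-\varphi(0)$. This gives $\mathbb EZ=O(\rho/\sqrt n)$.

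By Markov's inequality, $Z\le C_1/\sqrt{\lambda n}$ with probability at least $0.99$. Take $C=2(1+L)C_1$, where $L$ is the Lipschitz constant of $\delta$. On this event $Z<1$.

Since $\mathbb ER_i\ge0$, we have $J_0>\varphi(0)=J_0(0)$ on the sphere of radius $\rho$. Convexity implies $\|\hat f\|\le\rho$, so $R_i(\hat f)\ge-Z$. Therefore
$$J(\hat f)\le J_0(\hat f)+2(1+L)Z\le\min J+C/\sqrt{\lambda n}.\qquad□$$

### 6.5 Proof of Theorem 2

Take an instance $(Q,c,\varepsilon')$ of Fact 2. Here $\gamma=0.8$ and $\pi_S=0.82$. Let $K$ be a large integer constant, and set
$$n_U=KN,\qquad \lambda=\frac{\pi_-+\kappa\pi_+}{\gamma n_U},\qquad \sigma=\frac{\pi_--\kappa\pi_+}{2(\pi_-+\kappa\pi_+)}\in\left\{\frac12,-\frac25\right\}.$$
Choose a rational $\xi>0$ with $|\gamma\lambda/\xi^2-1|\le1/K$. Let $0<\eta\le1/(KN)$, and put $X=I-\eta Q/2$ and $\varepsilon=\lambda\eta^2$.

The data lie in $\mathbb R\times\mathbb R^N$. There is one similar pair, with both members at $(\xi,0)$. The unlabeled set consists of the $2N$ points $(0,\pm Xe_j)$, the point $(0,\eta c/\sigma)$, and $n_U-2N-1$ copies of $(\xi/2,0)$.

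Consider a linear function with coefficients $(w_0,w)$ at which $J$ has a subgradient of norm at most $\varepsilon$. Let $\mu_1,\mu_2$ be the multipliers of this subgradient.

**The signs of the partial risks.** Each unlabeled point enters the subgradient with a coefficient of absolute value at most $1/(\gamma n_U)\le10\lambda$. Hence $\|w\|=O(\sqrt N)$, with an absolute constant. The first $2N+1$ unlabeled points therefore contribute $O(1/K)$ to each partial risk.

Put $v=\xi w_0$ and
$$F_1(v)=0.82\varphi(v)-0.1\varphi(v/2),\qquad F_2(v)=0.9\varphi(-v/2)-0.82\varphi(-v).$$
For $|v|\le1$ we have $\gamma R_i=F_i(v)+O(1/K)$. The $w_0$-coordinate of the subgradient gives
$$v+\mu_1F_1'(v)+\mu_2F_2'(v)=O((1+|v|)/K).\tag{11}$$

For $|v|\ge1$ we have $|F_1'|+|F_2'|\le0.9$, which contradicts (11) when $K$ is large. On $[-1,1]$,
$$4F_1=0.72-1.54v+0.795v^2,\qquad 4F_2=0.08-0.74v-0.595v^2.$$
Two further ranges are impossible for large $K$.

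- On $[-1,0.11]$, $F_1$ is positive, so $\mu_1=1$. Four times the left side of (11) is at most $5.59v-1.54+|0.74+1.19v|\le-0.05$.
- On $[0.4,1]$, both $F_2$ and $F_2'$ are negative, so $\mu_2F_2'\ge0$. Four times the left side is at least $4v-1.54\ge0.06$.

Thus $v\in[0.11,0.4]$. On this interval $4F_1\ge0.1$ and $4F_2\le-0.008$. For large $K$, it follows that $\mu_1=1$ and $\mu_2=-\kappa$.

**Recovering the solution.** From here on, $O(\cdot)$ hides factors polynomial in $N$. Let $t=Xw$, and let $y$ be the projection of $t$ onto $[-1,1]^N$.

The pair $(0,\pm Xe_j)$ contributes $-\lambda[\varphi(t_j)+\varphi(-t_j)]$ to $R_1-\kappa R_2$. For the modified Huber loss, the derivative of this expression in $t_j$ is $-\lambda y_j$. The point $(0,\eta c/\sigma)$ contributes $\lambda(\eta c+O(\eta^2))$ to the gradient in $w$, because $\varphi'(0)=-1/2$ and $\varphi'$ is Lipschitz. Hence
$$w-Xy+\eta c=O(\eta^2).\tag{12}$$
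The left side is Lipschitz in $w$, so (12) also holds at every $\varepsilon$-stationary point.

Substituting $w=X^{-1}t$ gives
$$t-y+\tfrac\eta2Q(t+y)+\eta c=O(\eta^2).$$
In particular $t-y=O(\eta)$, and so $(t-y)/\eta+Qy+c=O(\eta)$. The vector $t-y$ lies in the normal cone of the box at $y$. Taking $\eta=\min\{\varepsilon',1\}/\mathrm{poly}(N)$ makes $y$ a solution of the given instance. □

### 6.6 Proof of Proposition 2

Assume $\varepsilon\le1$. A minimizer $f^*$ satisfies $\lambda\|f^*\|^2/2\le J(0)=1/4$ and $0\in\partial J(f^*)$. These conditions give $f^*=\sum_x\alpha_x^*k(x,\cdot)$ over the data points, with $\|\alpha^*\|\le\Gamma$ for a computable $\Gamma$ of polynomial bit length.

The regularizer $R_0=\lambda\|f\|^2/2$ and both partial risks are quadratic in the coefficient vector $\alpha$. Round the kernel values to polynomially many bits. This gives rational quadratics $\tilde R_0,\tilde R_1,\tilde R_2$ with errors at most $\varepsilon$ on $\|\alpha\|^2\le\Gamma^2+5$.

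Apply Fact 3 to minimize $\tilde R_0(\alpha)+s_1+s_2$ under the five constraints
$$s_i\ge\tilde R_i(\alpha),\qquad s_i\ge-\kappa\tilde R_i(\alpha)\quad(i=1,2),\qquad \|\alpha\|^2+s_1^2+s_2^2\le\Gamma^2+4.$$
The choice $\alpha=\alpha^*$, $s_i=\delta(\tilde R_i(\alpha^*))$ is feasible. The returned expansion therefore satisfies $J(f)\le\min J+O(\varepsilon)$.

Run this procedure with enough accuracy that $J(f)\le\min J+\varepsilon^2$. Ekeland's (1974) variational principle gives a point $\bar f$ within distance $\varepsilon$ of $f$ that minimizes $J+\varepsilon\|\cdot-\bar f\|$. Hence $\partial J(\bar f)$ contains a vector of norm at most $\varepsilon$. □

## 7 Conclusion

Correcting a convex SU risk can make its approximate minimization NP-hard, even though the population problem is unchanged and the data follow the SU sampling model exactly. For admissible losses and the Gaussian kernel, this happens at regularization of order $1/n$ and below. On worst-case data with the modified Huber loss and the linear kernel, high-accuracy stationarity is CLS-hard. Our proofs leave open whether the first result holds in fixed dimension, and whether the second holds on i.i.d. samples.
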